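\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs,stmaryrd}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Ax}{\mathscr{A}}
\newcommand{\rw}{\hookrightarrow}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\capt}{\mathsf{cap}}
\newcommand{\args}{\mathsf{arg}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\begin{document}

\title{Non-elementary Lower Bounds for Tree Rewriting\\ in Subsystems of the Reflection Calculus}
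\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the strictly positive logics obtained from $\bf K^+$ by postulating transitivity, monotonicity and axiom $(\sf J)$ for selected modalities only, together with their tree rewriting calculi. When all the instances allowed in the Reflection Calculus ($\bf RC$) are present, derivability is decidable in polynomial time.

Our main result is that, for every $d$, some finite set of axioms of $\bf RC$ proves sequents of size $O(n)$ all of whose rewritings have length at least $d$-fold exponential in $n$. Derivability from a finite set of axioms of $\bf RC$ is decidable, but it is not elementary when the set is part of the input. Adding one instance of $(\sf J)$ with its modalities in the reverse order can make it undecidable. All the calculi used for these bounds admit rewrite normalization. We also show that normalization extends to axiom $(\sf 5)$, and that it fails when the rule proposed for $(\sf T)$ is combined with $(\sf J)$ in the absence of monotonicity.
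\end{abstract}

\section{Introduction}

Strictly positive logics are valued for their low computational cost. Their formulas are built from variables and $\top$ by conjunction and diamonds. The Reflection Calculus $\bf RC$, which is the strictly positive fragment of the provability logic $\bf GLP$, is decidable in polynomial time \cite{Dashkov,Bek14}. So is subsumption in the description logic $\mathcal{EL}$, even with transitive roles and role inclusions \cite{BBL}.

Santiago-Fern\'andez, Fern\'andez-Duque and Joosten \cite{SFJ}, extending \cite{SJF}, present as tree rewriting calculi the eight logics obtained from $\bf K^+$ by adding any of the three schemes of $\bf RC$: transitivity $(\sf 4)$, monotonicity $(\sf m)$ and $(\sf J)$. Their normalization theorem sorts the steps of a rewriting by kind, and they propose it as a basis for proof search. They observe that the interaction between duplication and the $\sf J$-rule is independent of the labels of the edges. They therefore expect normalization to extend to the Euclidean axiom $(\sf 5)$, while they foresee difficulties with the reflexivity axiom $(\sf T)$.

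We ask how far this method reaches. We keep the rules of \cite{SFJ}, but allow each of them to be postulated for selected labels only, as is customary for role axioms in description logic. Normalization is indeed insensitive to labels. It holds whenever monotonicity leads from transitive labels to transitive labels, and this covers $(\sf 5)$ (Theorem~\ref{thm:normal}). For $(\sf T)$ together with $(\sf J)$, and without $(\sf m)$, it fails: the two rules may have to alternate arbitrarily often (Theorem~\ref{thm:T}).

The bounds in \cite{SFJ} measure a normal rewriting against a given rewriting. Proof search needs a bound in terms of the sequent, and our main result is that no elementary bound covers all the subsystems of $\bf RC$. For every $d$ there is a finite set of axioms of $\bf RC$, in $O(d)$ modalities, for which provable sequents of size $O(n)$ require $d$-fold exponentially many steps (Theorem~\ref{thm:length}). Every finite set of axioms of $\bf RC$ nevertheless yields a decidable logic. With the axioms as part of the input, the number of exponentials needed is the nesting depth of their instances of $(\sf J)$, up to an additive constant (Theorem~\ref{thm:complexity}). Here the side condition $\alpha>\beta$ of $(\sf J)$ is essential, since a single instance violating it can produce an undecidable logic (Theorem~\ref{thm:undec}). These lower bounds concern subsystems with selected instances. They say nothing about the eight logics in which each scheme is wholly present or absent.

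The closest earlier result is Beklemishev's construction of an undecidable strictly positive logic from a word rewriting system \cite{Bek18}. Its axioms are arbitrary rules on words, and logics of that kind are Kripke complete \cite{KKTWZ}, so the undecidability is already present in their semantics. Our axioms define Horn conditions in at most three variables, and consequence over their frames is decidable in polynomial time. The difficulty thus lies in the gap between derivability and frame consequence, whose systematic study is due to Kikot et al.~\cite{KKTWZ}. For unimodal reflection calculi there are cut-free systems \cite{PBJ} and polynomial bounds on derivations \cite{Ned}. We know of no earlier superpolynomial lower bound on proofs in a logic axiomatized by axioms of $\bf RC$.

Our approach reads the $\sf J$-rule as passing an argument to a function, with the condition $\alpha>\beta$ acting as a discipline of simple types. For the lower bounds we simulate higher-order pushdown automata, whose complexity was determined by Engelfriet \cite{Eng}. Representing their stacks as trees, and obtaining decidability from an ordering condition on tree rewriting, are ideas found in Clemente et al.~\cite{CPSW}. The upper bound adapts the use of intersection types in higher-order model checking \cite{Kob}, and its correctness proof follows Tait's method \cite{Tait}.

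We close the introduction with some notation. We put $\exp_0(n):=n$ and $\exp_{d+1}(n):=2^{\exp_d(n)}$. The class $d$-{\sc exptime} consists of the problems decidable in time $\exp_d(n^{O(1)})$, and a bound is \emph{elementary} if it is dominated by some $\exp_d$. The restriction of a partial map $E$ to a set $B$ is written $E|_B$.

\section{Strictly positive logics and their calculi}

\subsection{Systems of axioms}

Formulas are given by $\varphi::=\top\mid p\mid\varphi\wedge\varphi\mid\dia{\alpha}\varphi$, where $p$ is a variable and $\alpha\in\mathbb N$ is a \emph{label}. The logic $\bf K^+$ has the axioms $\varphi\vdash\varphi$, $\varphi\vdash\top$, $\varphi\wedge\psi\vdash\varphi$ and $\varphi\wedge\psi\vdash\psi$, and the rules
\[
\frac{\varphi\vdash\psi\quad\psi\vdash\chi}{\varphi\vdash\chi}\qquad
\frac{\varphi\vdash\psi\quad\varphi\vdash\chi}{\varphi\vdash\psi\wedge\chi}\qquad
\frac{\varphi\vdash\psi}{\dia{\alpha}\varphi\vdash\dia{\alpha}\psi}.
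\]
For arbitrary labels $\alpha,\beta$ we consider the following axioms, schematic in $\varphi$ and $\psi$:
\begin{description}
\item[$({\sf 4}_\alpha)$] $\dia{\alpha}\dia{\alpha}\varphi\vdash\dia{\alpha}\varphi$;
\item[$({\sf m}_{\alpha,\beta})$] $\dia{\alpha}\varphi\vdash\dia{\beta}\varphi$;
\item[$({\sf J}_{\alpha,\beta})$] $\dia{\alpha}\varphi\wedge\dia{\beta}\psi\vdash\dia{\alpha}(\varphi\wedge\dia{\beta}\psi)$.
\end{description}

\begin{definition}[System]
A {\em system} is a set $\Ax$ of such axioms, and $\vdash_\Ax$ denotes derivability in $\bf K^+$ extended by $\Ax$. A label $\alpha$ is {\em transitive} if $({\sf 4}_\alpha)\in\Ax$. The system is {\em stable} if $\beta$ is transitive whenever $\alpha$ is transitive and $({\sf m}_{\alpha,\beta})\in\Ax$. It is {\em ordered} if $\alpha>\beta$ for all its axioms $({\sf m}_{\alpha,\beta})$ and $({\sf J}_{\alpha,\beta})$.
\end{definition}

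The largest ordered system axiomatizes $\bf RC$, so the ordered systems are exactly the sets of axioms of $\bf RC$. The eight logics of \cite{SFJ} are given by stable systems. Axiom $(\sf 5)$ for the label $\alpha$ is $({\sf J}_{\alpha,\alpha})$.

Given a finite ordered system, draw an $\sf m$-arrow from $\alpha$ to $\beta$ for each axiom $({\sf m}_{\alpha,\beta})$, and a $\sf J$-arrow for each axiom $({\sf J}_{\alpha,\beta})$. The \emph{order} of the system is the largest number of $\sf J$-arrows on a directed path.

\subsection{Tree rewriting}

A \emph{modal tree} is a finite ordered tree whose nodes carry lists of variables and whose edges carry labels. The tree ${\mathcal T}(\varphi)$ has at its root the variables that are conjuncts of $\varphi$, and an $\alpha$-edge to ${\mathcal T}(\psi)$ for each conjunct $\dia{\alpha}\psi$. The calculus of $\Ax$ has the following rules from \cite{SFJ}, applicable at any node.
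\begin{description}
\item[Atomic.] Copy a variable to the front of its list ($\rho^+$), or delete it ($\rho^-$).
\item[Structural.] Exchange two children ($\sigma$).
\item[Replicative.] Duplicate a child, with its edge and its subtree ($\pi^+$).
\item[Decreasing.] Delete a child with its subtree ($\pi^-$). If $({\sf 4}_\alpha)\in\Ax$, contract two consecutive $\alpha$-edges to one, provided that the middle node has no variable and no other child ($\sf 4$).
\item[Modal.] If $({\sf m}_{\alpha,\beta})\in\Ax$, relabel an $\alpha$-edge by $\beta$ ($\sf m$). If $({\sf J}_{\alpha,\beta})\in\Ax$, detach a $\beta$-child and attach it, again by a $\beta$-edge, to a sibling that is an $\alpha$-child ($\sf J$).
\end{description}
A \emph{rewriting of $\varphi$ into $\psi$} is a sequence of steps ${\mathcal T}(\varphi)\rw^*{\mathcal T}(\psi)$. One exists if and only if $\varphi\vdash_\Ax\psi$. This is proved for the eight logics in \cite[Section~4.3]{SFJ}. The proof matches each axiom with its own rule and makes no other use of the condition $\alpha>\beta$, so it applies to every system (see also \cite[Theorem~4]{Bek18}).

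\begin{remark}\label{rem:kripke}
The axioms correspond to the Horn conditions that $R_\alpha$ is transitive, that $R_\alpha\subseteq R_\beta$, and that $xR_\alpha y$ and $xR_\beta z$ imply $yR_\beta z$. Hence $\varphi\vdash\psi$ is valid on the frames of a finite system if and only if $\psi$ holds at the root of the closure of ${\mathcal T}(\varphi)$ under these conditions (cf.~\cite{KKTWZ}). This can be tested in polynomial time, even when the system is part of the input.
\end{remark}

\section{Rewrite normalization}

\subsection{Normalization for arbitrary labels}

\begin{definition}[Normal rewriting]
A rewriting is {\em normal} if it consists of replicative, modal, atomic, decreasing and structural steps, in this order.
\end{definition}

In \cite{SFJ} the decreasing steps precede the atomic ones. With the $\sf 4$-rule as stated there and above, these two blocks have to be exchanged. Indeed, rewriting $\dia{0}(p\wedge\dia{0}q)$ into $\dia{0}q$ needs the $\sf 4$-rule, which cannot be applied until a variable has been deleted.

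A \emph{homomorphism} of modal trees is a map on nodes that preserves the root, the labelled edges and the presence of each variable. A \emph{subdivision} of a tree is obtained by replacing some edges with transitive labels by paths with the same label, whose new nodes carry no variables. Since the order of children does not affect the applicability of rules, we disregard it until the structural block.

\begin{lemma}\label{lem:pullback}
Let $\Ax$ be stable. If ${\tt T}\rw^*{\tt S}$, then some tree ${\tt T}'$ has a homomorphism into ${\tt T}$ and rewrites by modal steps to a subdivision of ${\tt S}$.
\end{lemma}

\begin{proof}
By induction on the number of steps, taking ${\tt T}'={\tt S}$ if there are none. Let ${\tt T}\rw{\tt T}_1\rw^*{\tt S}$, and let $h:{\tt T}_1'\to{\tt T}_1$ be given by the inductive hypothesis. If the first step is $\rho^\pm$, $\pi^\pm$ or $\sigma$, there is a homomorphism from ${\tt T}_1$ into ${\tt T}$, and we take ${\tt T}'={\tt T}_1'$.

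If it is an $\sf m$-step on the edge entering $z$, we restore the old label on each edge entering a node of $h^{-1}(z)$. If it is a $\sf J$-step moving $z$, we reattach each node of $h^{-1}(z)$ to its grandparent. In both cases the resulting tree ${\tt T}'$ maps into ${\tt T}$ and rewrites to ${\tt T}_1'$ by modal steps.

If it is a $\sf 4$-step producing the edge entering $z$, we subdivide once each edge entering a node of $h^{-1}(z)$. The resulting tree ${\tt T}'$ maps into ${\tt T}$. It remains to see that modal steps lift to subdivisions. An $\sf m$-step is applied to every edge of the corresponding path, and the result is a subdivision by stability. A $\sf J$-step is simulated by moving the first edge of the $\beta$-path down the whole $\alpha$-path, one edge at a time.
\end{proof}

\begin{theorem}[Normalization]\label{thm:normal}
In a stable system, if ${\tt T}\rw^*{\tt S}$, then there is a normal rewriting from ${\tt T}$ to ${\tt S}$. In particular, this holds for every combination of the schemes $(\sf 4)$, $(\sf m)$, $(\sf J)$ and $(\sf 5)$.
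\end{theorem}

\begin{proof}
Take ${\tt T}'$ as in Lemma~\ref{lem:pullback}, rewriting to the subdivision ${\tt U}$ of ${\tt S}$. By duplicating children of ${\tt T}$ from the root downwards, we obtain a tree into which ${\tt T}'$ has an injective homomorphism. The modal steps can be performed in this larger tree, and they yield a tree containing a copy of ${\tt U}$, possibly with other lists of variables that include the required ones. Atomic steps correct these lists. Then $\pi^-$-steps remove the nodes outside the copy, $\sf 4$-steps contract it to ${\tt S}$, and structural steps order the children.
\end{proof}

\subsection{The reflexivity rule}

For the axiom $(\sf T)$, namely $\varphi\vdash\dia{\alpha}\varphi$, the rule proposed in \cite[Section~6]{SFJ} attaches to a node, by an edge with any label, a copy of the subtree rooted at that node. Wherever this \emph{$\sf T$-rule} is placed in the order of kinds, it cannot be separated from the $\sf J$-rule.

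\begin{theorem}[Alternation]\label{thm:T}
Let $\Ax$ consist of all $({\sf J}_{\alpha,\beta})$ with $\alpha>\beta$ and any transitivity axioms, and add the $\sf T$-rule to its calculus. For $n\geq1$, the sequent
\[
p_0\wedge\dia{1}(p_1\wedge\dots\wedge\dia{1}p_n)\ \vdash\ \dia{1}^n\bigl(p_n\wedge\dia{0}(p_{n-1}\wedge\dots\wedge\dia{0}p_0)\bigr),
\]
where the diamonds are nested, has a rewriting. In each of its rewritings, the subsequence of $\sf T$-steps and $\sf J$-steps has at least $n$ maximal blocks of $\sf T$-steps.
\end{theorem}

\begin{proof}
A $\sf T$-step, a $\sf J$-step and deletions turn $\theta\wedge\dia{1}\chi$ into $\dia{1}(\chi\wedge\dia{0}\theta)$. Doing this $n$ times from the root downwards gives a rewriting.

Now take any rewriting. Give index $i$ to the initial node carrying $p_i$, and let copies inherit indices. Call an edge \emph{backward} if the index decreases along it. Let $b$ be the largest number of backward edges on a path of $0$-edges, and let $b'$ be the same maximum when the first edge of the path is not counted. Then $b'\leq b\leq b'+1$.

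The rules $\rho^\pm$, $\pi^\pm$, $\sigma$ and $\sf 4$ increase neither quantity; for $\sf 4$, a contracted edge is backward only if one of its two parts is. The $\sf T$-rule does not increase $b$, because the attaching edge is not backward and every new path projects to an old one when that edge is collapsed. The $\sf J$-rule does not increase $b'$. Indeed, the new source of the moved edge is entered by a positive label, so this edge can only come first on a path of $0$-edges.

Before the first $\sf T$-step there are no $0$-edges, so $b=0$. A stretch without $\sf J$-steps does not increase $b$, and a stretch without $\sf T$-steps increases it by at most one. Since $b=n$ in the final tree, at least $n$ blocks are needed.
\end{proof}

\section{Simulating machines}

From now on we identify formulas that differ only by the order, bracketing or repetition of conjuncts, or by conjuncts $\top$. The empty conjunction is $\top$.

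\subsection{Rewriting from the root}

To bound all rewritings at once, we compare them with paths that apply modal rules at the root and then descend to a child.

\begin{definition}[Saturation]
For a formula $\xi$, let $\Sat(\xi)$ be the least set containing the conjuncts of $\xi$ of the form $\dia{\alpha}\eta$ and such that:
\begin{itemize}
\item if $\dia{\alpha}\eta\in\Sat(\xi)$ and $({\sf m}_{\alpha,\beta})\in\Ax$, then $\dia{\beta}\eta\in\Sat(\xi)$;
\item if $\dia{\alpha}\eta,\dia{\beta}\zeta\in\Sat(\xi)$ and $({\sf J}_{\alpha,\beta})\in\Ax$, then $\dia{\alpha}(\eta\wedge\dia{\beta}\zeta)\in\Sat(\xi)$.
\end{itemize}
In the second case we say that $\dia{\alpha}\eta$ {\em absorbs} $\dia{\beta}\zeta$. We write $\xi\to_\alpha\eta$ if $\dia{\alpha}\eta\in\Sat(\xi)$.
\end{definition}

For $N\geq1$, let $\models_N$ denote truth in the following Kripke model. Its worlds are the formulas, and a variable holds at $\xi$ if it is a conjunct of $\xi$. The modality $\dia{\alpha}$ is interpreted by the $\to_\alpha$-paths of length between $1$ and $N$.

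\begin{lemma}\label{lem:root}
If a rewriting of $\varphi$ into $\psi$ applies the $\sf 4$-rule $t$ times, then $\varphi\models_{2^t}\psi$.
\end{lemma}

\begin{proof}
By induction on $\varphi$ we have $\varphi\models_1\varphi$. Moreover, $\xi\models_N\chi$ implies $\xi\wedge\eta\models_N\chi$, since $\xi\wedge\eta$ has all the variables and successors of $\xi$.

The monotonicity axioms of $\Ax$ hold at every world, as $\to_\alpha$ is contained in $\to_\beta$ when $({\sf m}_{\alpha,\beta})\in\Ax$. For $({\sf J}_{\alpha,\beta})\in\Ax$, let $\xi\to_\alpha\eta_1\to_\alpha\dots\to_\alpha\eta_j$ witness $\dia{\alpha}\chi$, and let $\xi\to_\beta\zeta$ begin a path witnessing $\dia{\beta}\chi'$. Then
\[
\xi\to_\alpha\eta_1\wedge\dia{\beta}\zeta\to_\alpha\dots\to_\alpha\eta_j\wedge\dia{\beta}\zeta,
\]
and the last world satisfies $\chi\wedge\dia{\beta}\chi'$. So these axioms also hold at every world.

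Conjunction and the diamonds are monotone. Hence each step other than $\sf 4$ preserves the truth of the rewritten formula at the world $\varphi$. Finally, $\xi\models_N\dia{\alpha}\dia{\alpha}\chi$ implies $\xi\models_{2N}\dia{\alpha}\chi$, and truth persists when $N$ grows. Thus a $\sf 4$-step preserves truth if $N$ is doubled.
\end{proof}

\subsection{Store machines}

Our machines have two operations for each register $r$. The operation $\bar r$ \emph{writes} some of the other registers into $r$, and the operation $r$ \emph{opens} the register and restores them. We put $\bar R:=\{\bar r\mid r\in R\}$.

\begin{definition}[Store machine]\label{def:machine}
A {\em store machine} $M$ consists of:
\begin{itemize}
\item a finite set $R$ of registers and, for $r\in R$, sets $A(r),B(r),C(r)\subseteq R\setminus\{r\}$ with $C(r)\subseteq B(r)$ and $A(r)\cap C(r)=\varnothing$;
\item a finite directed graph without loops, whose vertices and edges are called states and transitions, with an initial state $q_0$ and a final state $f$ that has no successors;
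\item an operation $o(q)\in R\cup\bar R$ for each state $q$, such that $o(q_0)\in R$, $o(f)\in\bar R$, and each state and its successors carry pairwise distinct operations.
\end{itemize}
A {\em store} is, inductively, a partial map $E$ from registers to stores such that $\dom\,E(r)\subseteq C(r)$ for $r\in\dom\,E$. The operations act by
\[
\bar r(E):=E|_{B(r)}\cup\{r\mapsto E|_{C(r)}\},\qquad r(E):=E|_{A(r)}\cup E(r),
\]
where $r(E)$ is defined only if $r\in\dom\,E$.
\end{definition}

An \emph{input} is a store $E_0$ with $o(q_0)\notin\dom\,E_0$. A \emph{run of length $\ell$} on $E_0$ is a sequence of \emph{configurations} $(q_0,E_0),\dots,(q_\ell,E_\ell)$ in which $q_{i+1}$ is a successor of $q_i$ and $E_{i+1}=o(q_{i+1})(E_i)$. It is \emph{accepting} if $q_\ell=f$. Each configuration $(q,E)$ of a run satisfies
\begin{equation}\label{eq:settled}
\begin{aligned}
o(q)=r\ &\Longrightarrow\ r\notin\dom\,E,\\
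o(q)=\bar r\ &\Longrightarrow\ \bar r(E)=E\text{ and }E(r)=E|_{C(r)}.
\end{aligned}
\end{equation}

Any nondeterministic program with finite control over these operations can be made into a machine. We add a new initial state that opens a fresh register and a new final state that writes one. We then insert on every transition a state that writes a fresh register of its own. For each fresh register $z$ we let $A(z)=C(z)=\varnothing$, and we let $B(z)$ be the set of original registers, whose contents are thus unaffected.

\subsection{Encoding a machine}

We use distinct labels $0$, $q$ for each state, $e$ for each transition, and $x^+,x,x^-$ for each operation $x$. The labels that an operation captures and takes as arguments are
\begin{align*}
\capt(r)&:=\bar R\cup C(r), & \args(r)&:=A(r)\cup o^{-1}(r),\\
\capt(\bar r)&:=\bar R, & \args(\bar r)&:=B(r)\cup o^{-1}(\bar r).
\end{align*}

\begin{definition}[$\Ax_M$]
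The system $\Ax_M$ consists of $({\sf 4}_0)$ and the following axioms:
\begin{itemize}
\item $({\sf m}_{x^+,x})$, $({\sf m}_{x,x^-})$ and $({\sf m}_{x^-,0})$ for each operation $x$;
\item $({\sf J}_{x^+,y})$ for $y\in\capt(x)$, and $({\sf J}_{x^-,y})$ for $y\in\args(x)$;
\item $({\sf m}_{q,0})$ for each state $q$;
\item $({\sf J}_{e,q})$ and $({\sf m}_{e,q'})$ for each transition $e=(q,q')$.
\end{itemize}
\end{definition}

A subtree under the label $x^+$ is being filled. Under $x$ it can move but absorbs nothing, and under $x^-$ it absorbs its arguments but can no longer move. This prevents it from carrying obsolete arguments to another place. The state will be recorded by the label of a subtree containing the variable $p$, so that a wrong move loses $p$.

\begin{lemma}\label{lem:order}
The system $\Ax_M$ is stable. For every linear order on $R$, its labels can be chosen so that the only axioms violating $\alpha>\beta$ are the $({\sf J}_{r^-,s})$ with $s\in A(r)$ and $s$ after $r$. If every sequence $r_1,r_2,\dots$ with $r_{i+1}\in A(r_i)$ has at most $h$ terms, then $\Ax_M$ can be made ordered, of order at most $h+2$.
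\end{lemma}

\begin{proof}
Stability holds since no monotonicity axiom starts at $0$. List first $0$, then the states, the transitions, the pairs $r^-,r$ in the given order, the pairs $\bar r^-,\bar r$, and finally the labels $x^+$. This proves the second claim. For the third, choose an order in which $A(r)$ precedes $r$. A path has at most one $\sf J$-arrow leaving a label $x^+$ or a transition, at most one leaving a label $\bar r^-$, and at most $h$ leaving labels $r^-$.
\end{proof}

For an operation $x$, let $\kappa_x$ be the conjunction of the formulas $\dia{e}\top$ such that $e$ leaves a state with operation $x$. We define
\begin{gather*}
\nu_r:=\kappa_{\bar r}\wedge\dia{r^+}\kappa_r,\qquad
\gamma:=\bigwedge_{r\in R}\dia{\bar r^+}\nu_r,\qquad
[E]:=\gamma\wedge\!\!\bigwedge_{r\in\dom\,E}\!\!\dia{r}(\kappa_r\wedge[E(r)]),\\
\varphi_E:=\kappa_{o(q_0)}\wedge\dia{q_0}p\wedge[E],\qquad
\psi_M:=\dia{0}\dia{f}\dia{0}p.
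\end{gather*}

\subsection{Correctness of the encoding}

We begin by turning runs into derivations.

\begin{lemma}\label{lem:complete}
If $M$ accepts the input $E_0$, then $\varphi_{E_0}\vdash_{\Ax_M}\psi_M$.
\end{lemma}

\begin{proof}
Put $\gamma_0:=\top$ and $\gamma_{i+1}:=\bigwedge_r\dia{\bar r}(\nu_r\wedge\gamma_i)$. By induction on $i$ we have $\gamma_{i+1}\vdash\gamma_i$ and, using $({\sf J}_{\bar r^+,\bar s})$ and $({\sf m}_{\bar r^+,\bar r})$, also $\gamma\vdash\gamma_i$. Let $[E]_i$ be defined like $[E]$, with $\gamma_i$ in place of $\gamma$ throughout. Then $[E]\vdash[E]_i$ and $[E]_{i+1}\vdash[E]_i$.

Let $e=(q,q')$ be a transition, let $x=o(q')$, and suppose that $x(E)$ is defined. We claim that, for every $\theta$,
\begin{equation}\label{eq:step}
\kappa_{o(q)}\wedge\dia{q}\theta\wedge[E]_{i+1}\ \vdash\ \dia{0}\bigl(\kappa_x\wedge\dia{q'}\dia{q}\theta\wedge[x(E)]_i\bigr).
\end{equation}
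First, $\dia{e}\top$ absorbs $\dia{q}\theta$ and is relabelled, which gives $\theta':=\dia{q'}\dia{q}\theta$.

If $x=r$, take $\dia{r}(\kappa_r\wedge[E(r)]_i)$ and relabel it by $r^-$. It absorbs $\theta'$ and the conjuncts of $[E]_i$ with labels in $A(r)$. Relabelling by $0$ gives \eqref{eq:step}.

If $x=\bar r$, take $\dia{\bar r}(\nu_r\wedge\gamma_i)$ and relabel it by $\bar r^-$. It absorbs $\theta'$ and the conjuncts of $[E]_i$ with labels in $B(r)$, which gives
\[
\dia{\bar r^-}\bigl(\kappa_{\bar r}\wedge\dia{r^+}\kappa_r\wedge\theta'\wedge[E|_{B(r)}]_i\bigr).
\]
Inside, $\dia{r^+}\kappa_r$ absorbs copies of the conjuncts of $[E|_{C(r)}]_i$ and is relabelled by $r$. Relabelling the outer diamond by $0$ again gives \eqref{eq:step}.

Applying \eqref{eq:step} along an accepting run of length $\ell$, starting from $[E_0]_\ell$, we obtain $\varphi_{E_0}\vdash\dia{0}^\ell\dia{f}\dia{q_{\ell-1}}\cdots\dia{q_0}p$. As $\ell\geq1$, the axioms $({\sf m}_{q,0})$ and $({\sf 4}_0)$ yield $\psi_M$.
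\end{proof}

For the converse we describe everything that saturation can produce. A formula is \emph{marked} if $p$ occurs in it, and it is a \emph{trace} if all its labels are states other than $f$. For stores $E$, let the sets $\Rep(E)$ be the least ones containing
\begin{itemize}
\item $\dia{\bar r^+}(\nu_r\wedge\eta)$ and $\dia{\bar r}(\nu_r\wedge\eta)$, for $r\in R$ and $\eta$ a conjunction of members of $\Rep(\varnothing)$;
\item $\dia{r}(\kappa_r\wedge\eta)$, for $r\in\dom\,E$ and $\eta$ a conjunction of members of $\Rep(E(r))$.
\end{itemize}
None of these formulas is marked, and $E\subseteq E'$ implies $\Rep(E)\subseteq\Rep(E')$. For $B\subseteq R$, a member of $\Rep(E)$ with outer label in $\bar R\cup B$ belongs to $\Rep(E|_B)$.

\begin{definition}[Representation]
For a configuration $(q,E)$, the set $W(q,E)$ consists of:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item the members of $\Rep(E)$;
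\item if $o(q)=\bar r$, the formulas $\dia{r^+}(\kappa_r\wedge\eta)$ with $\eta$ a conjunction of members of $\Rep(E(r))$;
\item the formulas $\dia{y}\theta$ where $\theta$ is a trace and $y$ is a state or a transition leaving a state with operation $o(q)$. If $\theta$ is marked, we require that $y$ be $q$, a successor of $q$, or a transition leaving $q$.
\end{enumerate}
A conjunction of members of $W(q,E)$ {\em represents} $(q,E)$.
\end{definition}

\begin{lemma}\label{lem:sat}
Let $\xi$ represent a configuration $(q,E)$ of a run. Every member of $\Sat(\xi)$ is of one of the following forms:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item a member of $W(q,E)$;
\item $\dia{0}\theta$ with $\theta$ a trace;
\item $\dia{x^-}(\eta\wedge\omega)$ or $\dia{0}(\eta\wedge\omega)$, where $x$ is an operation, $\dia{x}\eta\in\Rep(E)$, and $\omega$ is a conjunction of members of $W(q,E)$ with outer labels in $\args(x)$.
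\end{enumerate}
\end{lemma}

\begin{proof}
We show that these forms are closed under relabelling and absorption. The labels $0$ and $x^-$ are never absorbed, so an absorbed formula has form (i). We distinguish cases on the label that absorbs or is replaced.
\begin{description}
\item[$\bar r^+$:] The absorbed formulas belong to $\Rep(\varnothing)$, so we remain in (a). So we do after relabelling.
\item[$r^+$:] We are in (b). The absorbed formulas belong to $\Rep(E|_{C(r)})$, which is $\Rep(E(r))$ by \eqref{eq:settled}. Relabelling leads to (a).
\item[$x$:] We are in (a). Nothing is absorbed, and relabelling leads to (iii).
\item[$x^-$:] Both absorption and relabelling stay within (iii).
\item[A state:] Nothing is absorbed, and relabelling leads to (ii).
\item[A transition $(q_1,q_2)$:] Here $o(q_1)=o(q)$ and $q_1\neq f$, so absorbing $\dia{q_1}\theta$ leaves a trace under the diamond. If $\theta$ is marked, then $q_1$ is $q$ or a successor of $q$. These states carry distinct operations, so $q_1=q$ and we remain in (c). A marked formula is relabelled by $q_2$ only if $q_1=q$, so relabelling also stays in (c).
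\end{description}
The label $0$ neither absorbs nor is replaced.
\end{proof}

\begin{lemma}\label{lem:move}
Let $\xi$ represent a configuration $(q,E)$ of a run, and let $\xi\to_0\xi'$. If $\xi'$ is marked and is not a trace, then it represents $(q,E)$ or a configuration reached from $(q,E)$ in one step.
\end{lemma}

\begin{proof}
We have $\xi'=\eta\wedge\omega$ as in Lemma~\ref{lem:sat}(iii), for some operation $x$. The store $x(E)$ is defined because $\dia{x}\eta\in\Rep(E)$. The marked conjuncts of $\xi'$ lie in $\omega$. They have the form $\dia{q'}\theta$, where $o(q')=x$ and $q'$ is $q$ or a successor of $q$. There is at least one such conjunct, and $q'$ is unique by Definition~\ref{def:machine}. If $q'=q$, then $x(E)=E$ by \eqref{eq:settled}. It thus suffices to see that $\xi'$ represents $(q',x(E))$.

The conjuncts of $\kappa_x$, and those of $\omega$ labelled by states, fall under (c). If $x=r$, the remaining conjuncts belong to $\Rep(E(r))$ or to $\Rep(E|_{A(r)})$, and so to $\Rep(r(E))$. If $x=\bar r$, they are $\dia{r^+}\kappa_r$, which falls under (b), and members of $\Rep(E|_{B(r)})\subseteq\Rep(\bar r(E))$.
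\end{proof}

\begin{theorem}[Simulation]\label{thm:sim}
Let $\Ax$ be $\Ax_M$, possibly extended by further transitivity axioms, and let $E$ be an input. Then $\varphi_E\vdash_\Ax\psi_M$ if and only if $M$ accepts $E$. Moreover, if a rewriting of $\varphi_E$ into $\psi_M$ applies the $\sf 4$-rule $t$ times, then $M$ has an accepting run on $E$ of length at most $2^t+1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:complete}, it suffices to prove the last claim. Saturation does not depend on the transitivity axioms. By Lemma~\ref{lem:root} there is a path
\[
\varphi_E=\xi_0\to_0\xi_1\to_0\dots\to_0\xi_j\to_f\theta,\qquad j\leq2^t,
\]
that continues to a world satisfying $p$. Successors of unmarked formulas are unmarked, so $\theta$ and all the $\xi_i$ are marked. Successors of traces are traces, and a trace has no $\to_f$-successor, so no $\xi_i$ is a trace.

The formula $\xi_0$ represents $(q_0,E)$. By Lemma~\ref{lem:move}, $\xi_j$ represents a configuration $(q,E')$ reached in at most $j$ steps. By Lemma~\ref{lem:sat}, the marked formula $\dia{f}\theta$ belongs to $W(q,E')$. Hence $f$ is $q$ or a successor of $q$. As $o(f)$ is defined on every store, there is an accepting run of length at most $j+1$.
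\end{proof}

\section{Lower bounds}

\subsection{Nested stacks}\label{sec:stacks}

Fix a finite alphabet $\Sigma$ and $h\geq1$. An \emph{$i$-cell} is, inductively, either $\bot$ or a tuple $(a,s_1,\dots,s_i)$, where $a\in\Sigma$ is its \emph{letter} and each $s_j$ is a $j$-cell. An \emph{$h$-stack} is a tuple $(s_1,\dots,s_h)$ in which each $s_i$ is an $i$-cell. The instruction $\push_i^a$ replaces $s_i$ by $(a,s_1,\dots,s_i)$. The instruction $\pop_i^a$ applies only if $s_i$ has the form $(a,s_1',\dots,s_i')$, and it replaces $s_1,\dots,s_i$ by $s_1',\dots,s_i'$.

To implement these instructions we take registers $w_i$ and $w_{i,a}$, for $1\leq i\leq h$ and $a\in\Sigma$, with $A(w_i)=A(w_{i,a}):=\{w_{i+1},\dots,w_h\}$ and
\begin{align*}
C(w_{i,a})&:=\{w_1,\dots,w_i\}, & B(w_{i,a})&:=\{w_1,\dots,w_h\},\\
C(w_i)&:=\{w_{i,a}\mid a\in\Sigma\}, & B(w_i)&:=C(w_i)\cup\{w_j\mid j\neq i\}.
\end{align*}
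The store $\code{s_1,\dots,s_i}$ is defined on those $w_j$ with $j\leq i$ and $s_j\neq\bot$. If $s_j=(a,s_1',\dots,s_j')$, its value at $w_j$ is $\{w_{j,a}\mapsto\code{s_1',\dots,s_j'}\}$. A store \emph{holds} the $h$-stack $s$ if its restriction to $\{w_1,\dots,w_h\}$ is $\code{s}$.

\begin{lemma}\label{lem:stacks}
Every nondeterministic program with finite control over an $h$-stack can be translated, in polynomial time, into a store machine $M$ that simulates each instruction by at least two steps. The system $\Ax_M$ can be taken to be ordered, of order at most $h+2$.
\end{lemma}

\begin{proof}
Suppose that the store holds $s$. For $\push_i^a$ we write $w_{i,a}$ and then $w_i$. The first operation discards every other register $w_{i,b}$, so the second one sets $w_i$ to $\{w_{i,a}\mapsto\code{s_1,\dots,s_i}\}$. Both preserve $w_j$ for $j\neq i$. For $\pop_i^a$ we open $w_i$ and then $w_{i,a}$. This succeeds exactly when $s_i$ has letter $a$, and then it restores $w_1,\dots,w_i$ and preserves $w_{i+1},\dots,w_h$. The last claim follows from Lemma~\ref{lem:order}.
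\end{proof}

\subsection{The length of rewritings}

We use the familiar doubling power of nested stacks. Let $\Sigma=\{a,\#\}$, and consider the following program, which starts at line $1$.
\begin{quote}
Line $i$, for $1\leq i\leq h$: either execute $\pop_i^{\#}$ and go to line $i+1$, or execute $\pop_i^a,\push_{i+1}^a,\dots,\push_h^a$ and go to line $1$.

Line $h+1$: accept.
\end{quote}
At most one alternative is applicable at any time. In the stack $s^{(n)}$, the $1$-cell consists of $n$ letters $a$ on top of $(\#,\bot)$, and every other cell is $(\#,\bot,\dots,\bot)$.

\begin{lemma}\label{lem:tower}
For $n\geq1$, the program accepts $s^{(n)}$ after returning to line $1$ at least $\exp_{h-1}(n)$ times.
\end{lemma}

\begin{proof}
Call a stack \emph{good} if each of its cells either has letter $\#$ or is $(a,s')$ with $s'$ good. On good stacks define $V():=0$ and
\[
V(s_1,\dots,s_i):=2^{V(s_1,\dots,s_{i-1})+1}-2+\varepsilon(s_i),
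\]
where $\varepsilon(s_i):=0$ if $s_i$ has letter $\#$, and $\varepsilon(a,s'):=1+V(s')$. Thus $V(s)=0$ exactly when all the cells of $s$ have letter $\#$, and then the program accepts without returning to line $1$.

Otherwise, let $s_i=(a,s')$ be the first cell with letter $a$. The pops before line $i$ only affect cells that $\pop_i^a$ overwrites. We claim that the stack is again good on the return to line $1$, and that the value of its first $j$ cells has dropped by exactly one, for each $j\geq i$. Goodness is clear. For $j=i$, the value drops from $1+V(s')$ to $V(s')$. For $j>i$, suppose that the value of the first $j-1$ cells has dropped from $v$ to $v-1$. After $\push_j^a$, the value of the first $j$ cells is
\[
(2^v-2)+1+(2^v-2+\varepsilon(s_j))=(2^{v+1}-2+\varepsilon(s_j))-1,
\]
as claimed. So the number of returns is $V(s^{(n)})$. The first cell of $s^{(n)}$ has value $n$, and each further cell turns a value $v\geq1$ into $2^{v+1}-2\geq2^v$.
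\end{proof}

We can now prove the main theorem.

\begin{theorem}[Length of rewritings]\label{thm:length}
For every $d\geq1$ there is a finite stable set $\Ax_d$ of axioms of $\bf RC$, with $O(d)$ labels and of order at most $d+4$, with the following property. There are formulas $\psi$ and $\varphi_n$, for $n\geq1$, in one variable such that:
\begin{enumerate}
\item $\varphi_n$ has size $O(n)$, with a constant depending on $d$;
\item $\varphi_n\vdash_{\Ax_d}\psi$;
\item every rewriting of $\varphi_n$ into $\psi$ in the calculus of $\Ax_d$ applies the $\sf 4$-rule at least $\exp_d(n)$ times.
\end{enumerate}
The same holds if all the transitivity axioms are added to $\Ax_d$.
\end{theorem}

\begin{proof}
Let $M$ be the machine for the program above with $h=d+2$. Since the lines can share their sequences of pushes, $M$ has $O(d)$ states, transitions and registers. Take $\Ax_d:=\Ax_M$, $\psi:=\psi_M$ and $\varphi_n:=\varphi_E$ for $E=\code{s^{(n)}}$. The claims about $\Ax_d$ follow from Lemmas~\ref{lem:order} and~\ref{lem:stacks}. The store $E$ is built from $O(n)$ stores, which gives the size of $\varphi_n$. By Lemma~\ref{lem:tower}, $M$ accepts $E$, and every accepting run has length at least $\exp_{d+1}(n)+1$. We conclude by Theorem~\ref{thm:sim}.
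\end{proof}

The phenomenon is not peculiar to rewriting. In the translation of sequent derivations into rewritings, the $\sf 4$-steps used for a conclusion are those used for its premises. So a derivation with $l$ lines, even if lines are reused, gives a rewriting with at most $2^l$ such steps. Every $\Ax_d$-derivation of $\varphi_n\vdash\psi$ therefore has at least $\exp_{d-1}(n)$ lines.

\begin{corollary}
There is a single decidable, stable set of axioms of $\bf RC$ for which the length of shortest rewritings has no elementary bound in the size of the sequent.
\end{corollary}

\begin{proof}
Shift the positive labels of the systems $\Ax_d$ into consecutive disjoint intervals, and take the union. A rewriting that starts with labels of $\Ax_d$ can only use rules of $\Ax_d$.
\end{proof}

\subsection{Reversing one instance of $(\sf J)$}

Two registers that may be passed to each other suffice to simulate two independent stacks.

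\begin{theorem}[Undecidability]\label{thm:undec}
There is a finite stable system $\Ax$, consisting of axioms of $\bf RC$ and a single axiom $({\sf J}_{\alpha,\beta})$ with $\alpha<\beta$, such that $\vdash_\Ax$ is undecidable. Its calculus admits normalization, but the length of its shortest rewritings has no computable bound.
\end{theorem}

\begin{proof}
Take the registers of Section~\ref{sec:stacks} for $h=1$. Add two registers $u$ and $v$, include them in all the sets $A(\cdot)$ and $B(\cdot)$ defined there, and put
\begin{gather*}
C(u)=C(v):=\{w_1\},\qquad A(u):=\{v\},\qquad A(v):=\{u\},\\
B(u):=\{w_1,v\},\qquad B(v):=\{w_1,u\}.
\end{gather*}
Pushes and pops now preserve $u$ and $v$. Suppose that a store holds the $1$-stack $s$ and maps $u$ to $\code{s'}$. Writing $v$ and then opening $u$ yields a store that holds $s'$ and maps $v$ to $\code{s}$. Writing $u$ and then opening $v$ undoes this exchange.

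A store machine can therefore simulate any program with two stacks. Let $M$ simulate one that runs a universal Turing machine on the word in its first stack. Acceptance by $M$ is undecidable, and hence so is $\vdash_{\Ax_M}$ by Theorem~\ref{thm:sim}. Order the registers so that $u$ comes first and $v$ second. By Lemma~\ref{lem:order}, the only axiom of $\Ax_M$ outside $\bf RC$ is $({\sf J}_{u^-,v})$, and $u^-<v$.

Normalization holds by Theorem~\ref{thm:normal}. Only finitely many steps apply to a given tree, so a computable bound on shortest rewritings would decide $\vdash_{\Ax_M}$.
\end{proof}

By Remark~\ref{rem:kripke}, consequence over the frames of this logic is decidable in polynomial time. In particular, the logic is Kripke incomplete.

\section{Deciding ordered systems}

We finally show that undecidability cannot arise from finitely many axioms of $\bf RC$. Fix a finite ordered system $\Ax$ and a sequent $\varphi\vdash\psi$. We write $\vdash$ for $\vdash_\Ax$, and $\Sub$ for the set of subformulas of $\psi$. In this section formulas are again taken literally.

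\subsection{Types and profiles}

\begin{definition}[Types]
For each label $\alpha$ occurring in $\Ax$, $\varphi$ or $\psi$, let $D_\alpha$ be the set of triples $(\alpha,X,\tau)$ with
\[
X\subseteq\bigcup\{D_\beta\mid({\sf J}_{\alpha,\beta})\in\Ax\},\qquad
\tau\in\Sub\cup\bigcup\{D_\beta\mid({\sf m}_{\alpha,\beta})\in\Ax\}.
\]
For other labels, $D_\alpha:=\varnothing$. The set of {\em types} is $D:=\Sub\cup\bigcup_\alpha D_\alpha$.
\end{definition}

Since $\Ax$ is ordered, this is a recursion on $\alpha$, and $D$ is finite. The type $(\alpha,X,\tau)$ describes an $\alpha$-child that will satisfy $\tau$ after absorbing siblings with the types in $X$.

For $\Gamma\subseteq D$, let $\cl(\Gamma)$ be the closure of $\Gamma$ under the following rules, each applied only when its conclusion belongs to $D$.
\begin{enumerate}[label=(C\arabic*)]
\item Infer $\top$. From formulas $\chi$ and $\chi'$ infer $\chi\wedge\chi'$.
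\item From $(\alpha,X,\tau)$ and all the members of $X\setminus Y$ infer $(\alpha,Y,\tau)$.
\item From $(\alpha,\varnothing,\tau)$ infer $\dia{\alpha}\tau$ if $\tau$ is a formula, and $\tau$ if it is a triple.
\end{enumerate}
We define $\Gamma\rhd\delta$ by recursion on $\delta\in D$. For $\chi\in\Sub$, $\Gamma\rhd\chi$ means $\chi\in\cl(\Gamma)$. Further, $\Gamma\rhd(\alpha,X,\tau)$ means that
\[
\Gamma\cup X\rhd\tau,\quad\text{or}\quad\alpha\text{ is transitive and }(\alpha,\varnothing,\tau)\in\cl(\Gamma\cup X).
\]
By induction on $\delta$, if $\Gamma\rhd\delta$ and $\Gamma\subseteq\cl(\Gamma')$, then $\Gamma'\rhd\delta$. The \emph{profile} of a formula is given by
\begin{gather*}
P(\top):=\varnothing,\qquad P(p):=\{p\}\cap\Sub,\qquad P(\xi\wedge\eta):=P(\xi)\cup P(\eta),\\
P(\dia{\alpha}\xi):=\{\delta\in D_\alpha\mid P(\xi)\rhd\delta\}.
\end{gather*}

\begin{lemma}\label{lem:up1}
If $\varphi\vdash\psi$, then $\psi\in\cl(P(\varphi))$.
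\end{lemma}

\begin{proof}
By (C1), (C3) and induction, $\chi\in\cl(P(\chi))$ for every $\chi\in\Sub$. So it suffices to show, by induction on derivations, that $\xi\vdash\eta$ implies $P(\eta)\subseteq\cl(P(\xi))$. The rule for diamonds follows from the monotonicity of $\rhd$ just noted, and the other cases of $\bf K^+$ are immediate.
\begin{description}
\item[$({\sf 4}_\alpha)$:] Let $\delta=(\alpha,X,\tau)\in P(\dia{\alpha}\xi)$. By (C2), $(\alpha,\varnothing,\tau)\in\cl(P(\dia{\alpha}\xi)\cup X)$. As $\alpha$ is transitive, $\delta\in P(\dia{\alpha}\dia{\alpha}\xi)$.
\item[$({\sf m}_{\alpha,\beta})$:] If $\tau\in P(\dia{\beta}\xi)$, then $(\alpha,\varnothing,\tau)\in P(\dia{\alpha}\xi)$, and (C3) gives $\tau$.
\item[$({\sf J}_{\alpha,\beta})$:] Put $Y:=P(\dia{\beta}\eta)$. If $(\alpha,X,\tau)\in P(\dia{\alpha}(\xi\wedge\dia{\beta}\eta))$, then the definition of $\rhd$ gives $(\alpha,X\cup Y,\tau)\in P(\dia{\alpha}\xi)$. From this type and $Y$, rule (C2) gives $(\alpha,X,\tau)$.\qedhere
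\end{description}
\end{proof}

\begin{lemma}\label{lem:up2}
If $\psi\in\cl(P(\varphi))$, then $\varphi\vdash\psi$.
\end{lemma}

\begin{proof}
By recursion on $\delta$ we define a set of formulas $\sem{\delta}$ and a relation $\xi\Vdash\delta$. We write $\xi\Vdash X$ if $\xi\Vdash\delta$ for all $\delta\in X$. For $\chi\in\Sub$, both $\xi\in\sem{\chi}$ and $\xi\Vdash\chi$ mean $\xi\vdash\chi$. For $\delta=(\alpha,X,\tau)$:
\begin{itemize}
\item $\xi\in\sem{\delta}$ if for every $\eta\Vdash X$ there is $\xi'\in\sem{\tau}$ with $\dia{\alpha}(\xi\wedge\eta)\vdash\dia{\alpha}\xi'$;
\item $\xi\Vdash\delta$ if $\xi\vdash\dia{\alpha}\xi_0$ for some $\xi_0\in\sem{\delta}$.
\end{itemize}
The relation $\xi\Vdash\delta$ is preserved when $\xi$ is strengthened. We prove three claims.

\smallskip\noindent\emph{1. If $\xi\Vdash\Gamma$, then $\xi\Vdash\cl(\Gamma)$.} Rule (C1) is clear. For (C2), let $\xi\vdash\dia{\alpha}\xi_0$ with $\xi_0\in\sem{(\alpha,X,\tau)}$, and let $\omega$ be a conjunction of diamond formulas witnessing $\xi\Vdash X\setminus Y$. Each of them has an outer label $\beta$ with $({\sf J}_{\alpha,\beta})\in\Ax$, so $\xi\vdash\dia{\alpha}(\xi_0\wedge\omega)$. If $\eta\Vdash Y$, then $\omega\wedge\eta\Vdash X$. Hence $\xi_0\wedge\omega\in\sem{(\alpha,Y,\tau)}$. For (C3), taking $\eta=\top$ shows that
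\begin{equation}\label{eq:empty}
\xi\Vdash(\alpha,\varnothing,\tau)\ \text{ implies }\ \xi\vdash\dia{\alpha}\xi'\text{ for some }\xi'\in\sem{\tau}.
\end{equation}
If $\tau$ is a formula, this gives $\xi\vdash\dia{\alpha}\tau$. If $\tau\in D_\beta$, then $({\sf m}_{\alpha,\beta})$ gives $\xi\Vdash\tau$.

\smallskip\noindent\emph{2. If $\xi\Vdash\Gamma$ and $\Gamma\rhd\delta$, then $\xi\in\sem{\delta}$.} We use induction on $\delta$. For formulas this follows from the first claim. Let $\delta=(\alpha,X,\tau)$ and $\eta\Vdash X$, so that $\xi\wedge\eta\Vdash\Gamma\cup X$. If $\Gamma\cup X\rhd\tau$, then $\xi':=\xi\wedge\eta$ belongs to $\sem{\tau}$. Otherwise $\alpha$ is transitive and $\xi\wedge\eta\Vdash(\alpha,\varnothing,\tau)$. By \eqref{eq:empty}, $\dia{\alpha}(\xi\wedge\eta)\vdash\dia{\alpha}\dia{\alpha}\xi'\vdash\dia{\alpha}\xi'$ for some $\xi'\in\sem{\tau}$.

\smallskip\noindent\emph{3. $\xi\Vdash P(\xi)$.} This follows by induction on $\xi$, using the second claim for diamonds.

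\smallskip
The third and first claims give $\varphi\Vdash\psi$, that is, $\varphi\vdash\psi$.
\end{proof}

\subsection{The complexity of derivability}

For the lower bound we use Engelfriet's theorem \cite{Eng} (see also \cite{HO}): for every $h\geq2$, non-emptiness of nondeterministic pushdown automata of order $h$ is $(h-1)$-{\sc exptime}-complete. A stack of order $1$ is a word, and a stack of order $i>1$ is a non-empty sequence of stacks of order $i-1$. The automaton may read, push or pop the topmost letter. For $1<i\leq h$ it may also duplicate the topmost stack of order $i-1$, or remove it if it is not the only member of its sequence.

\begin{theorem}[Complexity]\label{thm:complexity}
Given a finite set $\Ax$ of axioms of $\bf RC$ and formulas $\varphi,\psi$, it is decidable whether $\varphi\vdash_\Ax\psi$, but not in elementary time. For fixed $k\geq4$, the restriction of this problem to systems of order at most $k$ is in $(k+1)$-\textnormal{\textsc{exptime}} and is $(k-3)$-\textnormal{\textsc{exptime}}-hard.
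\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:up1} and~\ref{lem:up2}, it suffices to test whether $\psi\in\cl(P(\varphi))$. Let $n$ be the size of the input. A closure is computed in time polynomial in $|D|$ and $n$, and each test $\Gamma\rhd\delta$ needs at most $n+1$ closures. So $\cl(P(\varphi))$ is computed in time polynomial in $|D|$ and $n$.

Let $N_j$ be the number of triples $(\alpha,X,\tau)$ such that every path from $\alpha$ has at most $j$ $\sf J$-arrows, and put $N_{-1}:=0$. Such a triple is determined by a member of $\Sub$ and a sequence of at most $n$ pairs, each consisting of a label and a set of triples counted by $N_{j-1}$. Thus $N_j\leq n\,(n2^{N_{j-1}}+1)^n$. For order at most $k$ we obtain $|D|\leq\exp_{k+1}(n^{O(1)})$.

For hardness, represent a word by a $1$-cell. Represent a stack of order $i>1$ by $(s_1,\dots,s_i)$, where $(s_1,\dots,s_{i-1})$ represents its topmost member. If there is no other member, then $s_i=\bot$. Otherwise $s_i=(a,s')$, where $a$ is a fixed letter and $s'$ represents the sequence of the other members. Duplication and removal become $\push_i^a$ and $\pop_i^a$, and a letter is read by popping it and pushing it back. Forgetting the input letters, an automaton of order $h=k-2$ thus becomes a program over an $h$-stack, which accepts if and only if the language is non-empty. Lemma~\ref{lem:stacks} and Theorem~\ref{thm:sim} reduce this question, in polynomial time, to derivability in an ordered system of order at most $k$. Since $k$ is arbitrary, the time hierarchy theorem shows that the unrestricted problem is not elementary.
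\end{proof}

\section{Conclusions and future work}

Rewrite normalization holds for every stable choice of instances of $(\sf 4)$, $(\sf m)$ and $(\sf J)$, but by itself it does not bound proof search. Among the normalizing calculi there are subsystems of $\bf RC$ whose shortest rewritings exceed any prescribed tower of exponentials. One reversed instance of $(\sf J)$ can remove every computable bound. An efficient search procedure must therefore use more than the shapes of the rules and the order in which they are applied.

Several questions remain. The two bounds of Theorem~\ref{thm:complexity} differ by four exponentials, and the hardness result lets the system vary. We have not determined how hard derivability can be for a fixed finite ordered system. For such a system, decidability gives a computable bound on shortest rewritings, but we have not proved an upper bound matching Theorem~\ref{thm:length}. Finally, axiom $(\sf 5)$ lies between the instances of $(\sf J)$ with $\alpha>\beta$, which keep finite ordered systems decidable, and those with $\alpha<\beta$, which need not. We leave open whether finite ordered systems remain decidable when instances of $(\sf 5)$ are added.

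\end{document}
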